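# Sharp branching bounds for strongly interacting Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N\ge2$ units, unit $\nu$ having $n_\nu\ge2$ states. Ay and Wennekers proved that, at a local maximizer of stochastic interaction, each state of positive probability has at most $1+\sum_\nu(n_\nu-1)$ successors. We show that the optimal bound is $\sum_\nu(n_\nu-1)$. It follows from an inequality that limits the branching of all such states together. For binary units, at most $2N-2$ of them can branch, and this is attained. We also treat stationary chains, which the earlier theorem does not cover. For binary units the optimal number of successors is then $2N+1$ when $N$ is large, and the largest entropy rate of a local maximizer is $\frac12\ln N+O(1)$. If the binary units are moreover updated in parallel, at most $2N$ states of positive probability branch, but a single one can have $2^{N-2}$ successors.

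## 1 Introduction

Infomax principles describe the organization of a neural system as the maximization of a measure of dependence between its units. For a Markov chain, one such measure is the *stochastic interaction* $I$, the divergence of the chain from those chains whose units evolve separately [3]. Ay and Wennekers [5] found that maximizing $I$ removes most of the randomness from the dynamics. By their Theorem 3.2, a local maximizer $(p,K)$ satisfies

$$|\operatorname{supp}K(\cdot\,|\,\omega)|\le 1+\sum_{\nu}(n_\nu-1)\qquad\text{for all }\omega\in\operatorname{supp}p. \tag{1}$$

This is the dynamical counterpart of Ay's bound, dimension plus one, for the support of a local maximizer of the divergence from an exponential family [2]. Later work on the static problem gives optimality conditions and algorithms [7, 9, 1], a description of global maximizers of multi-information [4], and quantum versions [11]. The dynamical problem was extended to systems with input in [12]. We know of no improvement of (1).

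Three questions remain. Is (1) sharp? Can all states branch at the same time? And what holds for stationary chains with parallel update? The last is the setting of the simulations in [5], to which (1) does not apply, and in which no branching node with more than two successors was seen.

The table gives our answers for $N\ge 2$ binary units. Only states of positive probability are counted, and the *total branching* is the number of transitions minus the number of states.

| Local maximizers among | Successors of one state | Total branching | Conditional entropy |
|---|---|---|---|
| all pairs $(p,K)$, by [5] | $\le N+1$ | $\le N2^N$ | $\le\ln(N+1)$ |
| all pairs $(p,K)$ | maximum $N$ | maximum $2N-2$ | maximum $\ln N$ |
| stationary chains | $\le 2N+1$, attained for large $N$ | $\le 2N$, attained for large $N$ | supremum $\frac12\ln N+O(1)$ |
| stationary parallel chains | $2^{N-2}$ occurs | $\le 2N$ branching states, attained for large $N$ | linear growth in $N$ occurs |

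Some of the methods are borrowed. Fixing the marginals and counting dimensions comes from [2, 5]. Our count over all states at once resembles Ross's bound on the number of randomizations in constrained Markov decision processes [10]. Multiplicative perturbations and their second derivatives were used for cardinality bounds by Gohari and Anantharam [6]. The sharp form of (1) needs in addition an argument of fourth order.

Section 2 fixes notation. Section 3 contains the main theorem, and Section 4 deals with the constrained problems. After a discussion in Section 5, Appendix A supplies the proofs.

## 2 Preliminaries

### 2.1 Distributions and Kernels

Throughout, $V=\{1,\dots,N\}$ with $N\ge2$, and $\Omega_\nu=\{0,\dots,n_\nu-1\}$ with $n_\nu\ge2$. We put $\Omega_V=\prod_\nu\Omega_\nu$ and

$$d:=\sum_{\nu}(n_\nu-1),\qquad r:=\sum_\nu n_\nu(n_\nu-1).$$

For binary units $d=N$ and $r=2N$. In that case $\mathbf 0$ and $\mathbf 1$ are the constant configurations, and $e_\nu$ has a single one, at $\nu$.

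Let $\bar{\mathcal P}(\Omega_V)$ and $\bar{\mathcal K}(\Omega_V)$ be the closed sets of probability distributions and of Markov kernels on $\Omega_V$. Local maximizers refer to the Euclidean topology and need not be strict. A pair $(p,K)$ defines the law $P(\omega,\omega')=p(\omega)K(\omega'|\omega)$ of the present state $X$ and the next state $Y$. We write $P_\nu$ for the law of $(X_\nu,Y_\nu)$, and $H(p,K):=H(Y|X)$. We also use $h(t):=-t\ln t$.

### 2.2 Transition Graphs

The *transition graph* of $(p,K)$ has vertex set $S:=\operatorname{supp}p$ and edges $E:=\operatorname{supp}P$, where for non-stationary $p$ an edge may end outside $S$. For $\omega\in S$ and $A\subset S$ put

$$k(\omega):=|\operatorname{supp}K(\cdot|\omega)|,\qquad b(A):=\sum_{\omega\in A}\bigl(k(\omega)-1\bigr),\qquad A_\nu:=\{\omega_\nu:\omega\in A\}.$$

A state $\omega\in S$ is a *branching node* if $k(\omega)\ge2$. The total branching $b:=b(S)$ is at least the number of branching nodes.

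## 3 Branching in Systems with Maximal Interaction

The multi-information of a distribution $\sigma$ on a product set is $I(\sigma)=\sum_\nu H(\sigma_\nu)-H(\sigma)$. It equals the Kullback–Leibler divergence $D(\sigma\|\otimes_\nu\sigma_\nu)$. A kernel $Q$ is *split* if $Q(\omega'|\omega)=\prod_\nu Q^{(\nu)}(\omega'_\nu|\omega_\nu)$. The stochastic interaction is [3, 5]

$$I(p,K):=\min_{Q\text{ split}}\sum_{\omega\in S}p(\omega)\,D\bigl(K(\cdot|\omega)\,\|\,Q(\cdot|\omega)\bigr)=\sum_\nu H(Y_\nu|X_\nu)-H(Y|X). \tag{2}$$

The second equality follows from Gibbs' inequality, also for $p$ and $K$ with zeros. Since (2) depends only on $P$, we also write $I[P]$.

The first part of the main theorem assumes optimality in $K$ only. It therefore applies to every local maximizer $(p,K)$.

**THEOREM 3.1.** *Let $p\in\bar{\mathcal P}(\Omega_V)$, and let $K\in\bar{\mathcal K}(\Omega_V)$ be a local maximizer of $I(p,\cdot)$. Then every non-empty $A\subset S$ satisfies*

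$$b(A)\;\le\;\sum_\nu|A_\nu|\,(n_\nu-1)\;-\;1. \tag{3}$$

*In particular, $k(\omega)\le d$ for all $\omega\in S$, and $b\le r-1$. If the units are binary and $(p,K)$ is a local maximizer of $I$ in both arguments, then $b\le 2N-2$.*

Thus, however large $S$ is, all but at most $r-1$ of its states have exactly one successor.

**COROLLARY 3.2.** *If $K$ is a local maximizer of $I(p,\cdot)$, then*

$$H(p,K)\le\min\Bigl\{\ln d,\ \ln\bigl(1+(r-1)\max_\omega p(\omega)\bigr)\Bigr\}.$$

*Every local maximizer of the multi-information on $\Omega_V$ has at most $d$ atoms.*

Indeed, $H(p,K)\le\sum_\omega p(\omega)\ln k(\omega)\le\ln\sum_\omega p(\omega)k(\omega)$. For the last claim take $p$ to be a point mass, so that $I(p,K)$ is the multi-information of one row of $K$. Note that for binary units and uniform $p$ the entropy is less than $2N\,2^{-N}$.

The next statement shows that Theorem 3.1 cannot be improved.

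**PROPOSITION 3.3.** *The following hold for all $N\ge2$ and all $n_\nu\ge2$.*

*(a) There is a local maximizer $(p,K)$ of $I$ with $|S|=\min_\nu n_\nu$ and $k(\omega)=d$ for all $\omega\in S$. If all $n_\nu$ equal $q$, it has $H(p,K)=\ln d$ and $b=r-q$.*

*(b) There are a distribution $p$ and a local maximizer $K$ of $I(p,\cdot)$ for which $b=r-1$. For any prescribed sizes $|A_\nu|\in\{1,\dots,n_\nu\}$, this pair attains equality in (3) for some $A$.*

## 4 Stationary Chains

### 4.1 Preliminaries on Stationary and Parallel Chains

Let $SMC$ be the set of pairs $(p,K)$ with $pK=p$. For such a pair $H(p,K)$ is the entropy rate, and $S$ is a disjoint union of closed irreducible classes. A kernel is *parallel* if

$$K(\omega'|\omega)=\prod_\nu K^{(\nu)}(\omega'_\nu|\omega).$$

The stationary pairs with parallel kernel form the set $SMC_{par}$.

### 4.2 Branching and Entropy under Stationarity

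Stationarity couples $p$ to $K$, so the variations behind Theorem 3.1 are no longer admissible. The optimal bounds change as a result.

**THEOREM 4.1.** *If $(p,K)$ is a local maximizer of $I$ on $SMC$, then*

$$b\le r\qquad\text{and}\qquad H(p,K)\le\ln\Bigl(\tfrac12+\sqrt{r+\tfrac14}\Bigr).$$

*In particular, $k(\omega)\le r+1$ for all $\omega\in S$.*

**PROPOSITION 4.2.** *(a) For each $q\ge2$ there is an $N_0$ such that the following holds whenever $N\ge N_0$ and all $n_\nu\le q$. Some local maximizer of $I$ on $SMC$ has a state with $r+1$ successors. Another one lies in $SMC_{par}$ and has exactly $r$ branching nodes. Both satisfy $I\ge\sum_\nu\ln n_\nu-r\,(1.1)^{-N}$.*

*(b) For binary units and every $N\ge2$, some local maximizer of $I$ on $SMC$ has $H(p,K)\ge\frac12\ln N-1$.*

By (a), the bound (1) is false for stationary chains. It fails even at local maximizers whose interaction is exponentially close to the trivial upper bound $\sum_\nu\ln n_\nu$. The entropy, in contrast, is smaller than in the unconstrained problem. For binary units Theorem 4.1 gives $H(p,K)\le\frac12\ln N+\ln2$, and (b) matches this up to an additive constant.

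### 4.3 Parallel Update

**THEOREM 4.3.** *If $(p,K)$ is a local maximizer of $I$ on $SMC_{par}$, then*

$$\sum_{\omega\in S}\max_\nu\bigl(|\operatorname{supp}K^{(\nu)}(\cdot|\omega)|-1\bigr)\le r .$$

*In particular, there are at most $r$ branching nodes.*

The second chain in Proposition 4.2(a) attains this bound. The number of successors of a single node, however, can be exponential.

**PROPOSITION 4.4.** *For binary units and every $N\ge3$, some local maximizer of $I$ on $SMC_{par}$ has a state with $2^{N-2}$ successors and entropy rate*

$$\tfrac{N-2}{4}\bigl(h(\tfrac19)+h(\tfrac89)\bigr)>0.087\,(N-2).$$

## 5 Discussion

In each of the three optimization problems, the number of branching nodes is at most $r$, the dimension of the family of split kernels. This agrees with the mostly deterministic graphs reported in [5]. The number of successors of a single node depends much more on the constraints. In particular, the absence of nodes with more than two successors in those simulations is not a property of all local maximizers: Proposition 4.4 gives four successors for $N=4$.

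Two constants remain undetermined. For units with $q\ge3$ states each, the largest total branching of a local maximizer $(p,K)$ lies between $r-q$ and $r-1$. For stationary binary chains, we know the largest entropy rate only up to an additive constant.

## Appendix A: Proofs

### A.1 Variations of the Interaction

Fix $(p,K)$ and give $\mathbb R^E$ the inner product $\mathbb E[fg]$, where the expectation refers to $P$. The maps

$$\Pi f:=f-\mathbb E[f|X],\qquad \Pi_\nu f:=\mathbb E[f|X_\nu,Y_\nu]-\mathbb E[f|X_\nu]$$

are orthogonal projections. Call their ranges $W$ and $U_\nu$. Then $U_\nu=\bigoplus_aU_{\nu,a}$, where $U_{\nu,a}$ consists of the mean-zero functions of $Y_\nu$ on the event $\{X_\nu=a\}$, extended by zero. Hence $\dim U_{\nu,a}\le n_\nu-1$.

For small $f$ with $\mathbb Ef=0$, the law $(1+f)P$ comes from a pair close to $(p,K)$; the rows of $K$ outside $S$ are left unchanged. If $f\in W$, then $p$ is unchanged as well.

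Put $\varphi(t):=(1+t)\ln(1+t)=t+\frac{t^2}2-\frac{t^3}6+\frac{t^4}{12}-\dots$. Passing from $P$ to $(1+f)P$ multiplies the law of any function $T$ of $(X,Y)$ by $1+\mathbb E[f|T]$. So $H(T)$ changes by a term linear in $f$, minus $\mathbb E\varphi(\mathbb E[f|T])$. By (2), there is a linear form $\ell$ with

$$\begin{aligned}I[(1+f)P]-I[P]={}&\ell(f)+\mathbb E\bigl[\varphi(f)-\varphi(\mathbb E[f|X])\bigr]\\&-\sum_\nu\mathbb E\bigl[\varphi(\mathbb E[f|X_\nu,Y_\nu])-\varphi(\mathbb E[f|X_\nu])\bigr].\end{aligned}\tag{4}$$

The second derivative along $tf$ at $t=0$ is $\|\Pi f\|^2-\sum_\nu\|\Pi_\nu f\|^2$. Thus, whenever $t=0$ is a local maximum along this line,

$$\|\Pi f\|^2\le\sum_\nu\|\Pi_\nu f\|^2. \tag{5}$$

**LEMMA A.1.** *Let $K$ be a local maximizer of $I(p,\cdot)$, and put*

$$F_\nu:=\{f\in W:\ \Pi_\mu f=0\text{ for all }\mu\ne\nu\}.$$

*Then $F_\nu\subset U_\nu$. If $u\in F_\mu$ and $v\in F_\nu$ with $\mu\ne\nu$, then $uv=0$ on $E$.*

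PROOF. For $f\in F_\nu$, (5) reads $\|f\|\le\|\Pi_\nu f\|$, which forces $f=\Pi_\nu f$.

Now insert $f=t(\varepsilon u+\varepsilon'v)$ into (4), with $\varepsilon,\varepsilon'\in\{\pm1\}$. The conditional expectations of $f$ given $(X_\mu,Y_\mu)$ and given $(X_\nu,Y_\nu)$ are $t\varepsilon u$ and $t\varepsilon'v$. All other conditional expectations in (4) vanish. So the change of $I$ is

$$\ell(f)+\mathbb E\bigl[\varphi(t\varepsilon u+t\varepsilon'v)-\varphi(t\varepsilon u)-\varphi(t\varepsilon'v)\bigr].$$

Average over the four choices of signs. The odd orders and the second order cancel, leaving $\frac12t^4\,\mathbb E[u^2v^2]+O(t^6)$. This is non-positive for small $t$, so $uv=0$. ∎

### A.2 Proof of Theorem 3.1

*Inequality (3).* Let $W_A$ consist of the functions in $W$ that vanish on $\{X\notin A\}$. Its dimension is $b(A)$. The projection $\Pi_\nu$ maps $W_A$ into $U_\nu(A):=\bigoplus_{a\in A_\nu}U_{\nu,a}$, whose dimension is at most $r_\nu:=|A_\nu|(n_\nu-1)$. Therefore

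$$\dim(F_\nu\cap W_A)\ge b(A)-\sum_{\mu\ne\nu}r_\mu, \tag{6}$$

and $F_\nu\cap W_A\subset U_\nu(A)$ by Lemma A.1.

Suppose that $b(A)\ge\sum_\mu r_\mu$. Then (6) shows, for every $\nu$, that $U_\nu(A)\subset F_\nu$ and that $\dim U_{\nu,a}=n_\nu-1\ge1$ for all $a\in A_\nu$. In particular, $Y_\nu$ is not constant on $\{X_\nu=a\}$ for such $a$. Choose $(\omega,\omega')\in E$ with $\omega\in A$. For each $\nu$, the function

$$1_{\{X_\nu=\omega_\nu\}}\Bigl(1_{\{Y_\nu=\omega'_\nu\}}-\operatorname{Prob}\{Y_\nu=\omega'_\nu\,|\,X_\nu=\omega_\nu\}\Bigr)$$

belongs to $F_\nu$ and is non-zero at $(\omega,\omega')$. Since $N\ge2$, this contradicts Lemma A.1. So (3) holds. The choices $A=\{\omega\}$ and $A=S$ give $k(\omega)\le d$ and $b\le r-1$.

*Binary units.* Let $(p,K)$ be a local maximizer in both arguments, and suppose that $b=2N-1$. By (6) we can pick $0\ne u_\nu\in F_\nu$ for each $\nu$.

A mean-zero function of a binary variable vanishes everywhere or nowhere on the support of that variable. After relabelling the states of the units, we may therefore assume that $\{X_\nu=1\}$ is non-empty and that $u_\nu$ has no zero on it. By Lemma A.1 these $N$ events are disjoint, so $\{X_\nu=1\}=\{X=e_\nu\}$. For $\mu\ne\nu$, the function $u_\nu$ vanishes on $\{X=e_\mu\}$, and hence on all of $\{X_\nu=0\}$.

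Thus $u_\nu$ is supported on $\{X=e_\nu\}$, where it is a non-constant function of $Y_\nu$. For $\mu\ne\nu$ we have $\mathbb E[u_\nu|X_\mu,Y_\mu]=0$, so $Y_\mu$ and $Y_\nu$ are independent given $X=e_\nu$. Call $e_\nu$ *thin* if all $Y_\mu$ with $\mu\neq\nu$ are constant given $X=e_\nu$. Then $k(e_\nu)=2$ if $e_\nu$ is thin, and $k(e_\nu)\ge4$ otherwise. With at most one thin state we would have $b\ge3N-2>2N-1$. So there are two thin states, say $e_1$ and $e_2$.

A non-zero element of $U_{1,0}$ vanishes on $\{X=e_1\}$ and is a non-zero constant on $\{X=e_2\}$. The same holds with the indices 1 and 2 exchanged. Hence $U':=U_{1,0}+U_{2,0}$ meets $W$ only in $0$.

Since $p$ may vary too, (5) holds for all $f$ with mean zero. It then holds for all $f\in\mathbb R^E$, because the projections annihilate constants. So every $f$ orthogonal to $U:=\sum_\nu U_\nu$ is orthogonal to $W$, which means $W\subset U$. The quotient $U/U'$ is spanned by the remaining $2N-2$ spaces $U_{\nu,a}$, each of dimension at most one. Therefore $b=\dim W\le\dim U/U'\le2N-2$, a contradiction. ∎

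### A.3 Proof of Proposition 3.3

**LEMMA A.2.** *Let $\Lambda_1,\dots,\Lambda_N$ be finite sets with at least two elements, each containing an element called $0$. Let $\Sigma\subset\prod_\nu\Lambda_\nu$ be the set of points with exactly one non-zero coordinate. Give such a point the mass $1/(N(|\Lambda_\nu|-1))$, where $\nu$ is that coordinate. The resulting distribution $\sigma$ is a local maximizer of the multi-information, and $I(\sigma)>0$.*

PROOF. Let $\tau$ be supported in $\Sigma$, and let $t_\nu$ be the probability that coordinate $\nu$ is non-zero. Then $H(\tau)=\sum_\nu\sum_{a\ne0}h(\tau_\nu(a))$ and $\sum_\nu t_\nu=1$. By concavity of $h$,

$$I(\tau)=\sum_\nu h(1-t_\nu)\le Nh(1-1/N)=I(\sigma),$$

and the right-hand side is positive.

A distribution near $\sigma$ has the form $\tau'=(1-\delta)\tau+\delta\tau^\circ$. Here $\delta$ is small, $\tau$ is near $\sigma$ and supported in $\Sigma$, and $\tau^\circ$ is supported outside $\Sigma$. We have $H(\tau')\ge(1-\delta)H(\tau)+h(\delta)$. All marginals of $\sigma$ are strictly positive, so the marginal entropies of $\tau'$ and $\tau$ differ by $O(\delta)$. Hence $I(\tau')\le I(\tau)+O(\delta)-\delta\ln(1/\delta)\le I(\sigma)$. ∎

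*Part (a).* Take $\Lambda_\nu=\Omega_\nu$, so that $\sigma$ has $d$ atoms. Let $p$ be uniform on $S=\{(a,\dots,a):a<\min_\nu n_\nu\}$. Put $K(\cdot|\omega)=\sigma$ for $\omega\in S$, and $K(\cdot|\omega)=\otimes_\nu\sigma_\nu$ otherwise. Then $I(p,K)=I(\sigma)$.

Given $(p',K')$ near $(p,K)$, define a split kernel $Q$ as follows. For $a<\min_\mu n_\mu$, let $Q^{(\nu)}(\cdot|a)$ be the $\nu$-th marginal of $K'(\cdot|a,\dots,a)$. For the other $a$, let it be $\sigma_\nu$.

For $\omega\in S$, Lemma A.2 gives $D(K'(\cdot|\omega)\|Q(\cdot|\omega))=I(K'(\cdot|\omega))\le I(\sigma)$. For $\omega\notin S$, both arguments are close to the strictly positive distribution $\otimes_\nu\sigma_\nu$, so the divergence is smaller than $I(\sigma)$. By (2), $I(p',K')\le I(\sigma)$.

If all $n_\nu=q$, then $\sigma$ is uniform on its support and $b=q(d-1)=r-q$.

*Part (b).* Take $\Lambda_\nu=\Omega_\nu\times\Omega_\nu$ with zero element $(0,0)$, and choose $(p,K)$ with $P=\sigma$. By (2), $I(p,K')$ is the multi-information of the $N$ pairs $(X_\nu,Y_\nu)$ minus the constant $I(p)$. So $K$ is a local maximizer of $I(p,\cdot)$.

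The set $S$ consists of the zero state, which has $d$ successors, and the states with a single non-zero coordinate $\nu$, which have $n_\nu$ successors. Every $A\subset S$ containing the zero state therefore satisfies

$$b(A)=d-1+\sum_\nu(|A_\nu|-1)(n_\nu-1).$$

This is equality in (3). All sizes $|A_\nu|$ occur, and $A=S$ gives $b=r-1$. ∎

### A.4 Proof of Theorems 4.1 and 4.3

Let $M$ be the polytope of tuples $m=(m_\nu)_{\nu\in V}$, where $m_\nu$ is a distribution on $\Omega_\nu\times\Omega_\nu$ whose two marginals agree. Its dimension is $\sum_\nu(n_\nu^2-n_\nu)=r$. Every stationary chain has $(P_\nu)_\nu\in M$.

*The bounds on branching.* For Theorem 4.1, let $\mathcal F=\mathbb R^E$ and $\beta=b$. For Theorem 4.3, let $\beta$ be the sum to be estimated, and let $\nu(\omega)$ be a unit attaining the maximum at $\omega$. In this case let $\mathcal F$ consist of the functions on $E$ of the form $g(\omega,\omega'_{\nu(\omega)})$. Such a perturbation changes only one factor of each row, so it preserves parallel kernels. In both cases $\dim\mathcal F=|S|+\beta$.

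Impose on $f\in\mathcal F$ the equations

$$\mathbb E[f1_{\{X=\omega\}}]=\mathbb E[f1_{\{Y=\omega\}}]\quad(\omega\in S),\qquad \mathbb E[f1_{\{X\in C\}}]=0\quad(C\text{ a class}).$$

The equations of the first group sum to zero over each class, so the whole system has rank at most $|S|$. The solutions form a space of dimension at least $\beta$. For each solution and small $t$, the law $(1+tf)P$ comes from an admissible chain near $(p,K)$.

If $\beta>r$, some solution $f\ne0$ leaves all $P_\nu$ unchanged, because $\dim M=r$. Then $\Pi_\nu f=0$ for all $\nu$, and (5) gives $\Pi f=0$. So $f$ is a function of $X$, and $(1+tf)p$ is stationary for $K$ with the same class weights as $p$. Each class has a unique stationary distribution, so $f=0$, a contradiction. Hence $\beta\le r$.

*The entropy bound.* The entropy rate is an average over the classes, so it suffices to treat one class $C$. Let $G$ be its adjacency matrix, with Perron eigenvalue $\lambda$ and positive left and right eigenvectors $u$ and $v$, normalized so that $\sum_\omega u_\omega=1$.

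Following Parry [8], compare $K$ with the kernel $G_{\omega\omega'}v_{\omega'}/(\lambda v_\omega)$. By stationarity, the mean divergence of $K$ from this kernel is $\ln\lambda$ minus the entropy rate of $C$. The entropy rate is therefore at most $\ln\lambda$.

Next, $\lambda u_{\omega'}=\sum_\omega u_\omega G_{\omega\omega'}\le1$ for every $\omega'$. Consequently

$$\lambda=\sum_{\omega\in C}u_\omega k(\omega)=1+\sum_{\omega\in C}u_\omega\bigl(k(\omega)-1\bigr)\le1+\frac r\lambda .$$

This gives $\lambda\le\frac12+\sqrt{r+\frac14}$. ∎

### A.5 Maximization on a Fixed Graph

The following lemma reduces the remaining constructions to a single transition graph.

**LEMMA A.3.** *Let $\mathcal C$ be $SMC$ or $SMC_{par}$, and let $(p,K)\in\mathcal C$. Assume that all $P_\nu$ are strictly positive and that $K(S|\omega)=1$ for all $\omega\in\Omega_V$. If $(p,K)$ maximizes $I$ among the chains in $\mathcal C$ with edge set $E$, then it is a local maximizer of $I$ on $\mathcal C$.*

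PROOF. Let $(p',K')\in\mathcal C$ be close to $(p,K)$, with joint law $P'$. Let $\delta$ be the $P'$-mass of the pairs $(\omega,\omega')\notin E$ with $\omega\in S$. Stationarity gives $p'(S^c)\le\delta+\frac12p'(S^c)$, so $p'(S^c)\le2\delta$.

For $\omega\in S$, let $K''(\cdot|\omega)$ be $K'(\cdot|\omega)$ conditioned on $\operatorname{supp}K(\cdot|\omega)$. Outside $S$, put $K''=K$. Then $K''=K'+O(\delta)$ on $S$. In the parallel case we condition product distributions on product sets, so $K''$ is parallel.

The kernels $K''$ and $K$ have the same classes in $S$. On each class $C$ we have $p'|_C(\mathrm{Id}-K''|_C)=O(\delta)$. The map $\mathrm{Id}-K|_C$ is invertible on vectors with sum zero. By continuity so is $\mathrm{Id}-K''|_C$, with uniformly bounded inverse. Hence $p'|_C=p'(C)\pi_C+O(\delta)$, where $\pi_C$ is the stationary distribution of $K''$ on $C$.

Put $p''=\sum_Cp'(C)\pi_C/p'(S)$. Then $(p'',K'')\in\mathcal C$ has edge set $E$, and its joint law is $P''=P'+O(\delta)$.

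Since the $P_\nu$ are positive, the values of $H(Y_\nu|X_\nu)$ under $P'$ and $P''$ differ by $O(\delta)$. Discarding the rows outside $S$ gives

$$H(p',K')\ge\sum_{\omega\in S}\Bigl(\sum_{\omega'}h(P'(\omega,\omega'))-h(p'(\omega))\Bigr)\ge H(p'',K'')-O(\delta)+h(\delta).$$

In the last step the pairs outside $E$ contribute at least $h(\delta)$, and all other terms are Lipschitz near $P$. So $I(p',K')\le I(p'',K'')+O(\delta)-\delta\ln(1/\delta)\le I(p,K)$. ∎

In each construction below, states outside $S$ are sent deterministically to a fixed state of $S$.

### A.6 Proof of Proposition 4.2(a)

We close up a tree by long cycles. Their transition statistics will surround the optimal point of $M$, so that every cycle is needed.

*The marginal term.* Let $\Phi(m)=\sum_\nu H_{m_\nu}(Y_\nu|X_\nu)$, and let $m^*\in M$ be the tuple of uniform distributions. Under $m_\nu$ we have $H(X_\nu)=H(Y_\nu)\ge H(Y_\nu|X_\nu)$. Hence $D(m_\nu\|m^*_\nu)\le2(\ln n_\nu-H(Y_\nu|X_\nu))$. Pinsker's inequality then gives, in the Euclidean norm,

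$$\Phi(m^*)-\Phi(m)\ge\tfrac14\|m-m^*\|^2. \tag{7}$$

Let $m^0,\dots,m^r$ be the vertices of a regular simplex in the affine hull of $M$, with centre $m^*$ and circumradius $\varrho=1/(5q^2)$. Its inradius is $\varrho/r$. The entries of $m^j_\nu$ lie in $[\frac45n_\nu^{-2},\frac65n_\nu^{-2}]$. So $m^j_\nu$ is the stationary two-step law of a kernel $Q^j_\nu$ with entries in $[\frac2{3n_\nu},\frac3{2n_\nu}]$. These entries are at most $\frac34$, and $Q^j_\nu$ contracts total variation distance by a factor of at most $\frac13$.

*The graph.* Fix a rooted tree with vertices in $\Omega_V$ and edges directed away from the root. Assume that it has $r+1$ leaves and that every inner vertex has at least two children. It then has at most $2r+1$ vertices and depth at most $r$.

Put $L=\lceil1.1^N\rceil$. From leaf $j$, run the split chain $\otimes_\nu Q^j_\nu$ and then jump to the root. Choose the number of random steps so that, together with the tree path to leaf $j$, one obtains a closed walk $\gamma_j$ of length $L$. Let $P^j$ be the empirical distribution of the transitions of $\gamma_j$, and let $\hat m^j=(P^j_\nu)_\nu\in M$. In the following estimates $q$ is fixed, so $r=O(N)$.

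Given the past, a sampled state takes any particular value with probability at most $(3/4)^N$. So, except with probability $O(N^2L^2(3/4)^N)\to0$, all sampled states are distinct and avoid the tree.

Fix $j$, $\nu$ and $(a,a')$. Let $\xi_t$ be the indicator that the $t$-th sampled transition of unit $\nu$ is $(a,a')$, minus $m^j_\nu(a,a')$. The contraction property gives $|\mathbb E\,\xi_s\xi_t|\le3^{-(t-s-1)}$ for $s<t$. Hence $\mathbb E(\sum_t\xi_t)^2\le4L$. At most $r+1$ transitions of $\gamma_j$ are not sampled, so $\mathbb E\|\hat m^j-m^j\|^2=O(N/L)$. By Markov's inequality,

$$\|\hat m^j-m^j\|<\varrho/(2r)\qquad(j=0,\dots,r)$$

holds except with probability $O(N^4/L)\to0$. For large $N$ we can thus fix walks having both properties.

All entries of the $\hat m^j$ are then positive. Every unit vector $e$ parallel to $M$ satisfies $\max_j\langle e,\hat m^j-m^*\rangle\ge\varrho/r-\varrho/(2r)$. So the convex hull of the $r+1$ points $\hat m^j$ contains the $r$-dimensional ball of radius $\varrho/(2r)$ about $m^*$. In particular, it is a non-degenerate simplex.

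*The maximizer.* The simple cycles of the graph $\bigcup_j\gamma_j$ are exactly the $\gamma_j$. The stationary laws on this graph are therefore the mixtures $P^\pi=\sum_j\pi_jP^j$. Under $P^\pi$ each state has probability at most $1/L$, so

$$0\le H(Y|X)\le\frac1L\sum_\omega\bigl(k(\omega)-1\bigr)\le\frac rL .$$

The mixture with $\sum_j\pi_j\hat m^j=m^*$ thus has $I\ge\Phi(m^*)-r/L$. If some $\pi_j$ vanishes, then $\sum_j\pi_j\hat m^j$ lies on the boundary of the simplex, and (7) gives $I\le\Phi(m^*)-\varrho^2/(16r^2)$.

For large $N$, the maximum of $I[P^\pi]$ is consequently attained at a point with all $\pi_j>0$. By Lemma A.3 this is a local maximizer on $SMC$. Its interaction is at least $\Phi(m^*)-r/L$, where $\Phi(m^*)=\sum_\nu\ln n_\nu$.

*The two trees.* A root with $r+1$ children gives the first chain. For the second, choose distinct configurations $\alpha_0,\dots,\alpha_r$ of the units $2,\dots,N$. For $i=1,\dots,r$, give $(0,\alpha_{i-1})$ the two children $(0,\alpha_i)$ and $(1,\alpha_i)$. This tree has $r+1$ leaves and $r$ branching nodes. At each branching node only unit 1 is random, so the kernel is parallel. ∎

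### A.7 Proof of Proposition 4.2(b)

Consider the graph with edges $\mathbf 0\to e_\nu$ and $e_\nu\to\mathbf 0$ for $\nu\in V$, and a loop at $\mathbf 1$. A stationary law on it gives the same mass $s_\nu$ to both edges at $e_\nu$. The loop has mass $z=1-2s$, where $s=\sum_\nu s_\nu$.

The values of $P_\nu$ at $00,01,10,11$ are $2s-2s_\nu,\ s_\nu,\ s_\nu,\ z$. Also $H(Y|X)=\sum_\nu h(s_\nu)-h(s)$. Using $h(sx)=sh(x)+xh(s)$, we obtain

$$I=s\sum_\nu g(s_\nu/s)+\sum_\nu\psi(s_\nu,z),$$

where $g(\tau)=h(2-2\tau)-h(2-\tau)$ and $\psi(x,z)=h(x)+h(z)-h(x+z)$.

We have $g''(\tau)=-\frac2{1-\tau}+\frac1{2-\tau}<0$ and $g(0)=g(1)=0$, so $g$ is concave and non-negative. The function $\psi$ is concave in $x$. For given $s$, the maximum of $I$ is therefore attained at $s_\nu=s/N$. Call its value $J(s)$. With $\theta=Nz/s$,

$$J'(s)=Ng(1/N)+\ln(1+\theta)-2N\ln(1+1/\theta).$$

This tends to $+\infty$ as $s\to0$ and to $-\infty$ as $s\to\frac12$. So $J$ attains its maximum at an interior point. There all edges carry mass and all $P_\nu$ are positive, and Lemma A.3 yields a local maximizer on $SMC$.

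At this point $J'(s)=0$, which implies

$$\ln(1+Nz)\le\ln(1+\theta)\le2N/\theta=2s/z\le1/z .$$

If $z\ge N^{-1/2}$, it follows that $z\ln N\le2$. Otherwise $z\ln N\le N^{-1/2}\ln N<2$. In both cases

$$H(p,K)=s\ln N=\tfrac12(1-z)\ln N\ge\tfrac12\ln N-1.\qquad ∎$$

### A.8 Proof of Proposition 4.4

Units 1 and 2 serve as a clock with the four phases $00,01,11,10$. The other units hold a word $y\in\{0,1\}^{N-2}$. The graph is the union over all $y$ of the cycles

$$(00,\mathbf 0)\to(01,y)\to(11,y)\to(10,y)\to(00,\mathbf 0).$$

A chain in $SMC_{par}$ with this edge set draws the bits $y_\nu$ independently at the state $(00,\mathbf 0)$, with $\operatorname{Prob}\{y_\nu=1\}=t_\nu\in(0,1)$. That state has probability $\frac14$ and $2^{N-2}$ successors. Hence

$$H(Y|X)=\tfrac14\sum_{\nu\ge3}\bigl(h(t_\nu)+h(1-t_\nu)\bigr).$$

The laws $P_1$ and $P_2$ are uniform. For $\nu\ge3$, the values of $4P_\nu$ at $00,01,10,11$ are $4-4t_\nu,\ t_\nu,\ t_\nu,\ 2t_\nu$. So all $P_\nu$ are positive, and (2) becomes $I=2\ln2+\frac14\sum_{\nu\ge3}\chi(t_\nu)$ with

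$$\chi(t)=h(4-4t)-h(4-3t)-h(1-t)+t\ln\tfrac{27}4,\qquad \chi'(t)=3\ln\frac{12(1-t)}{4-3t}.$$

The derivative $\chi'$ is strictly decreasing and vanishes at $t=\frac89$. Thus the choice $t_\nu=\frac89$ for all $\nu\ge3$ maximizes $I$ among the chains in $SMC_{par}$ with this edge set. Lemma A.3 completes the proof. ∎
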